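# The Resolution Limit of Tensor Decomposition via Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work determines how well separated $r$ rank-one factors must be for tensor nuclear norm minimization to recover them when nothing else is assumed. For third-order tensors, the largest incoherence that guarantees recovery is $(1+o(1))/\sqrt r$. For tensors of any fixed order $d\ge3$, it is of order $r^{-1/(d-1)}$. The guarantees are deterministic and independent of the dimension and the coefficients. Explicit examples show that beyond these thresholds one tensor can have several incoherent decompositions. Convex optimization therefore attains the resolution limit of all methods, with the exact leading constant in order three.**

## I. Introduction

Many problems in array processing and latent variable learning ask for the rank-one terms of a tensor

$$T=\sum_{p=1}^r\lambda_p\,u_p^1\otimes\cdots\otimes u_p^d, \tag{1}$$

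where $\lambda_p>0$ and the $u_p^j$ are unit vectors in $\mathbb R^n$. Li, Prater, Shen and Tang [1], [2] proposed finding them by minimizing the total mass of a measure. In $\ell_1$ minimization [3] and super-resolution [4], the success of such a program is guaranteed by a pairwise separation condition. For tensors, separation is measured by the incoherence $\Delta$, the largest absolute inner product between two factors in the same mode.

The recovery theorem of [1], for $d=3$ and $r\le n^{17/16}/\operatorname{polylog}(n)$, requires more than separation. In addition to $\Delta\le\operatorname{polylog}(n)/\sqrt n$, it assumes spectral bounds on the factor matrices and on the Hadamard products of their Gram matrices. Its authors observe that these become automatic at the much smaller incoherence $O(1/(n\operatorname{polylog} n))$. The necessary condition they quote from [5] only bounds $\Delta$ by a constant. We ask what lies between: *what is the largest incoherence that, by itself, guarantees the recovery of $r$ terms?*

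Earlier deterministic results do not settle this. Derksen [6] treats terms satisfying an exact orthogonality condition. Tang and Shah [7] treat symmetric, undercomplete decompositions whose Gram matrix is close to the identity, which incoherence ensures only when $\Delta=O(1/r)$. The uniqueness condition of Lim and Comon [8] for the Canonical Polyadic (CP) decomposition is at the same scale. Kivva and Potechin [9] prove recovery up to $r=n^{d/2}/\operatorname{polylog}(n)$, but for independent random factors.

We show that the answer is $(1+o(1))/\sqrt r$ for $d=3$, and of order $r^{-1/(d-1)}$ in general. At this scale the factor matrices can have very large singular values. If all inner products equal $\Delta$, the usual first approximation $\sum_p u_p^1\otimes\cdots\otimes u_p^d$ to a dual certificate has spectral norm at least $r\Delta^{d/2}$, which is unbounded. We remove this obstacle by clipping the large singular values and then restoring exact interpolation.

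The paper proceeds as follows. Section II defines the resolution limit. Section III states the main theorems and a criterion for optimality. Section IV constructs the dual certificates, Section V gives matching examples, and Section VI concludes.

## II. Signal Model and Problem Setup

Fix $d\ge3$ and $r\ge2$. Let $\mathbb K$ be the set of unit rank-one tensors $x=u^1\otimes\cdots\otimes u^d$. Write $x_p=u_p^1\otimes\cdots\otimes u_p^d$ and $\mu^\star=\sum_p\lambda_p\delta_{x_p}$. The program of [1] is

$$\underset{\mu\ge0}{\text{minimize}}\ \ \mu(\mathbb K)\quad\text{subject to}\quad T=\int_{\mathbb K}x\,d\mu, \tag{2}$$

and its value is the tensor nuclear norm. Placing the measure on tensors removes the sign ambiguity of the factors. We say that (1) is *recovered* if $\mu^\star$ is the unique solution of (2).

Define the incoherence and its cumulative version by

$$\Delta=\max_{j,\ p\ne q}|\langle u_p^j,u_q^j\rangle|,\qquad \Gamma=\max_{j,p}\sum_{q\ne p}\langle u_p^j,u_q^j\rangle^2\le(r-1)\Delta^2 .$$

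The *resolution limit* $\Delta_d(r)$ is the supremum of those $\delta\in[0,1]$ such that, in every dimension, every decomposition (1) with $\Delta\le\delta$ is recovered.

We write $\|\cdot\|$ for the Euclidean norm and $\|Q\|_\sigma=\max_{x\in\mathbb K}\langle Q,x\rangle$. For a set $A$ of modes, $x^A=\bigotimes_{j\in A}u^j$. The vector $D_p^jQ\in\mathbb R^n$ is the contraction of $Q$ with $u_p^i$ in every mode $i\ne j$. Finally,

$$M(x)=\max_p|\langle x_p,x\rangle|.$$

## III. Main Theorems

We begin with an obstruction that indicates the right scale.

*Lemma 1:* Suppose that for some $I\subseteq[r]$,

$$\sum_{p\in I}u_p^2\otimes\cdots\otimes u_p^d=0,\qquad s:=\sum_{p\in I}u_p^1\ne0. \tag{3}$$

Then $\mu^\star$ is not optimal for (2), and $T$ has other $r$-term decompositions with incoherence arbitrarily close to $\Delta$.

*Proof:* Replacing $\lambda_pu_p^1$ by $\lambda_pu_p^1-ts$ for all $p\in I$ leaves $T$ unchanged. The derivative of the total mass at $t=0$ is $-\|s\|^2<0$. ∎

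Expanding the squared norm of the first sum in (3) shows that this cancellation requires $(r-1)\Delta^{d-1}\ge1$. Our main results show that no other obstruction appears much earlier.

*Theorem 1:* There is an absolute constant $C$ such that every third-order decomposition with $\Gamma\le1-C\Delta^{1/10}$ is recovered.

*Theorem 2:* For every $d\ge3$ there is $c_d>0$ such that every order-$d$ decomposition with $r\Delta^{d-1}\le c_d$ is recovered.

*Theorem 3:* There are factors satisfying (3) with each of the following sets of parameters.

(a) $d=3$, $r=2n$ and $\Delta=1/\sqrt{r-1}$, whenever $r-1$ is a prime congruent to $1$ modulo $4$.

(b) Any $d\ge3$, $r=\Theta_d(n^{(d-1)/2})$ and $\Delta=O_d(n^{-1/2})$, for all $r$ in an infinite geometric progression.

*Corollary 1:* As $r\to\infty$,

$$\Delta_3(r)=\frac{1+o(1)}{\sqrt r},\qquad \Delta_d(r)=\Theta_d\big(r^{-1/(d-1)}\big).$$

The same formulas hold if (2) is replaced by the best possible rule for inferring an $r$-term decomposition from $T$.

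*Proof:* Theorems 1 and 2 give the lower bounds. For the upper bounds, take the largest example from the relevant part of Theorem 3 with $r'\le r$ terms, and append $r-r'$ orthogonal terms in new coordinates. In (b), $r'=\Omega_d(r)$. In (a), $r'=(1-o(1))r$ by the prime number theorem for arithmetic progressions. By Lemma 1, any incoherence bound larger than that of the example admits two decompositions of the same tensor. No rule returns both. ∎

We note three consequences. First, a tight frame of unit vectors has $\Gamma=r/n-1$. For $d=3$, tight frames with $r\le(2-\epsilon)n$ are therefore recovered once $\Delta$ is below a constant depending only on $\epsilon$. The frames in Theorem 3(a) are tight, so the redundancy $2$ is sharp.

Second, for $d\ge4$, the assumption $\Delta\le\operatorname{polylog}(n)/\sqrt n$ alone gives overcomplete recovery up to $r=n^{(d-1)/2}/\operatorname{polylog}(n)$. This exponent is sharp.

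Third, suppose $d=3$, $\Gamma\le\gamma<1/2$, and $\Delta$ is small in terms of $\gamma$. Then the output of (2) is also the unique CP decomposition. By [10, Theorem 2], it suffices that for any $s\ge2$ terms, the dimensions spanned in the three modes sum to at least $2s+2$. Each dimension equals $s$ if $(s-1)\Delta<1$. Each is always at least $s/(1+\gamma)$, because $\operatorname{rank}G\ge(\operatorname{tr}G)^2/\operatorname{tr}G^2$ for a Gram matrix $G$. These two bounds cover small and large $s$, respectively.

Theorems 1 and 2 rest on the following version of the bounded interpolation conditions of [1]. It needs only an approximate upper bound on the dual polynomial.

*Proposition 1:* For every $d\ge3$ there is $\eta\in(0,1)$ with the following property. Suppose that the $x_p$ are linearly independent, $\Delta\le\eta^3$, and a tensor $Q$ satisfies

$$D_p^jQ=u_p^j\quad\text{for all }j,p,\qquad\text{(Interpolation)} \tag{4}$$

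$$|\langle Q,x\rangle|\le M(x)^{1/3}+\eta\quad\text{for all }x\in\mathbb K.\qquad\text{(Boundedness)} \tag{5}$$

Then (1) is recovered.

*Proof:* Put $\tau=2^{-d-4}$ and choose $0<\eta<\min\{1/(8d^2),\,1-(1-\tau^2)^{1/6}\}$. If $M(x)\le\sqrt{1-\tau^2}$, then (5) gives $|\langle Q,x\rangle|<1$.

Otherwise, for some $p$,

$$\pm x=\bigotimes_j\Big(\sqrt{1-s_j^2}\,u_p^j+s_ja^j\Big),$$

with unit vectors $a^j\perp u_p^j$, $s_j\ge0$ and $s:=\max_js_j<\tau$. Expand this product and pair it with $Q$. By (4), the term containing no $a^j$ contributes a number in $[0,1-s^2/2]$, and the terms containing one $a^j$ vanish.

A unit product with exactly two $a^j$ is orthogonal to $x_p$ and retains a factor of $x_p$. It therefore has $M\le\Delta$, and its term contributes at most $2\eta s^2$ in absolute value. Each remaining term contributes at most $2s^3$. Hence

$$|\langle Q,x\rangle|\le1-\tfrac12s^2+d^2\eta s^2+2^{d+1}s^3\le1-\tfrac14s^2 .$$

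Thus $\langle Q,x\rangle\le1$ on $\mathbb K$, with equality exactly at the $x_p$. Every feasible $\mu$ has $\mu(\mathbb K)\ge\langle Q,T\rangle=\mu^\star(\mathbb K)$, with equality only if it is supported on the $x_p$. Linear independence then gives $\mu=\mu^\star$. ∎

Linear independence holds in both theorems. Indeed, the off-diagonal absolute row sums of the Gram matrix of the $x_p$ are at most $\Gamma\Delta^{d-2}<1$.

## IV. Construction of the Dual Certificates

Each construction has three steps:

1) Building tensors that approximately correct a given failure of (4).
2) Building an initial tensor that satisfies (5) with room to spare and nearly satisfies (4).
3) Correcting repeatedly until (4) holds exactly.

Repeated correction is in the spirit of the golfing scheme [11]. We also split correlations into a few large ones and many small ones, as in [12], [13].

### A. Clipping and Correctors

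*Lemma 2:* Let $z_1,\dots,z_r$ be the columns of a matrix $X$, with $\|z_p\|^2\le L$, and put $s_p^2=\sum_{q\ne p}\langle z_p,z_q\rangle^2$. Let $\phi(t)=\min\{1,L/t\}$, with $\phi(0)=1$. The vectors $\bar z_p=\phi(XX')z_p$, which we call *clipped at level $L$*, satisfy:

(a) $\sum_p\langle\bar z_p,y\rangle^2\le\min\{L\|y\|^2,\ \sum_p\langle z_p,y\rangle^2\}$ for all $y$. In particular, $\|\sum_pc_p\bar z_p\|\le\sqrt L\,\|c\|$.

(b) $\|\bar z_p-z_p\|\le s_p/\sqrt L$.

(c) The matrix $\bar G_{pq}=\langle\bar z_p,z_q\rangle$ is symmetric, and $\sum_{q\ne p}\bar G_{pq}^2\le s_p^2$.

*Proof:* With $G=X'X$, the clipped vectors are the columns of $X\phi(G)$. Part (a) follows from $t\phi(t)^2\le L$ and $0\le\phi\le1$.

Let $t$ be a random eigenvalue of $G$, distributed so that $\mathbb Ef(t)=f(G)_{pp}$ for all $f$. Its mean is $G_{pp}\le L$ and its variance is $s_p^2$. Then

$$\|\bar z_p-z_p\|^2=\mathbb E\big[(t-L)^2/t;\ t>L\big]\le s_p^2/L.$$

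Finally, $\bar G=G\phi(G)$, so the sum in (c) is the variance of $\min\{t,L\}$. A 1-Lipschitz function does not increase variance. ∎

Small sets of factors need no clipping. For $S\subseteq[r]$, a nonempty set $A$ of modes, and a linear contraction $\Phi$, Gershgorin's theorem gives

$$\sum_{p\in S}\langle\Phi x_p^A,y\rangle^2\le\big(1+(|S|-1)\Delta\big)\|y\|^2. \tag{6}$$

By duality, the same constant bounds $\|\sum_{p\in S}c_p\Phi x_p^A\|^2/\|c\|^2$. Both bounds apply to clipped vectors. Since $|\langle x_p,x\rangle|^{2/3}\le\frac13\sum_{j=1}^3\langle u_p^j,u^j\rangle^2$, we also have

$$\sum_{p\in S}|\langle x_p,x\rangle|\le(1+|S|\Delta)\,M(x)^{1/3}. \tag{7}$$

Given a family $\alpha=(\alpha_p)_{p\in[r]}$ in $\mathbb R^n$ and a mode $j$, let $\xi_p$ be $x_p$ with its $j$th factor replaced by $\alpha_p$. Then

$$D_p^j\xi_p=\alpha_p,\qquad D_p^i\xi_p=\langle\alpha_p,u_p^j\rangle u_p^i\quad(i\ne j).$$

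A *corrector* for $\alpha$ in mode $j$ is a single tensor $Z$ intended to reproduce these values for all $p$. Its *error in mode $i$* is the family $\big(D_p^i(Z-\xi_p)\big)_p$.

The *residuals* of a tensor $Q$ are $\rho_p^j=u_p^j-D_p^jQ$. The number $c_p=\langle\rho_p^j,u_p^j\rangle=1-\langle Q,x_p\rangle$ does not depend on $j$. A *correction step* adds to $Q$ one corrector in each mode $j$, for the families

$$\alpha_p^1=\rho_p^1,\qquad\alpha_p^j=\rho_p^j-c_pu_p^j\quad(j\ge2). \tag{8}$$

These satisfy $\|\alpha_p^j\|\le\|\rho_p^j\|$ and $\alpha_p^i+\sum_{j\ne i}\langle\alpha_p^j,u_p^j\rangle u_p^i=\rho_p^i$. The new residual in mode $i$ is therefore minus the sum of the $d$ errors in that mode.

### B. Third-Order Tensors: Proof of Theorem 1

Write $x_p=u_p\otimes v_p\otimes w_p$. Let $L\ge2$ be an integer with $\Delta\le L^{-5}$, and put $\epsilon=L^{-1/2}$ and $k=L^4$, so that $k\Delta\le\epsilon^2$. We prove recovery when $\Gamma\le1-C_0\epsilon$ for a large absolute constant $C_0$. The theorem follows by taking $L=\lfloor\Delta^{-1/5}\rfloor$, or any large $L$ if $\Delta=0$. All implied constants in this subsection are absolute.

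For a family $\alpha$, define $\|\alpha\|_\infty=\max_p\|\alpha_p\|$ and

$$H(\alpha)=\max_{\|y\|=1,\ |S|\le k}\ \frac1k\sum_{p\in S}|\langle\alpha_p,y\rangle|,\qquad N(\alpha)=\max\{\|\alpha\|_\infty,\ LH(\alpha)\}.$$

The *head* of $\alpha$ at a unit vector $y$ consists of the indices of the $k$ largest values $|\langle\alpha_p,y\rangle|$, or all indices if $r\le k$. Outside the head, these values are at most $H(\alpha)$. By (6), for the factors of any mode, any contraction $\Phi$ and any scalars $c_p$,

$$LH\big((c_p\Phi u_p)_p\big)\le\sqrt2\,\epsilon^2\max_p|c_p|. \tag{9}$$

If a symmetric matrix $E$ has absolute row sums at most $\kappa$, then the family $(E\alpha)_p=\sum_qE_{pq}\alpha_q$ satisfies

$$\|E\alpha\|_\infty\le\kappa\|\alpha\|_\infty,\qquad H(E\alpha)\le\kappa H(\alpha). \tag{10}$$

The second inequality holds because the weights $\sum_{p\in S}|E_{pq}|$ are each at most $\kappa$ and sum to at most $\kappa k$.

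**Step 1: Correctors.** Clip the factors of each mode at level $L$. Each factor moves by at most $\epsilon$. In mode 1 we use

$$Z(\alpha)=\sum_q\alpha_q\otimes\bar v_q\otimes\bar w_q,$$

and we define the correctors in the other modes symmetrically. Pair $Z(\alpha)$ with $u\otimes v\otimes w$. Apply Cauchy–Schwarz, using (6) on the head of $\alpha$ at $u$ and Lemma 2(a) outside it. This gives

$$\|Z(\alpha)\|_\sigma\le2\|\alpha\|_\infty+LH(\alpha)\le3N(\alpha). \tag{11}$$

The error in mode 1 is $E\alpha$, where $E=\bar G^v\odot\bar G^w-I$ and $\odot$ is the entrywise product. Lemma 2 and Cauchy–Schwarz give $|E_{pp}|\le2\epsilon$ and $\sum_{q\ne p}|E_{pq}|\le\Gamma$. Hence

$$N(E\alpha)\le(\Gamma+2\epsilon)N(\alpha). \tag{12}$$

We claim that the errors in modes 2 and 3 have $N$-norm $O(\epsilon)N(\alpha)$. By symmetry, consider mode 2, where the error is

$$\langle\alpha_p,u_p\rangle(\bar G^w_{pp}\bar v_p-v_p)+\beta_p,\qquad\beta_p=\sum_{q\ne p}\langle\alpha_q,u_p\rangle\,\bar G^w_{pq}\,\bar v_q .$$

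The first term satisfies the claim by Lemma 2(b) and (9).

To bound $\beta_p$, let $S$ be the head of $\alpha$ at $u_p$. For $q\ne p$,

$$|\bar G^w_{pq}|\le\Delta+|\langle\bar w_p-w_p,w_q\rangle|. \tag{13}$$

By (6), these entries have $\ell_2$ norm at most $\sqrt k\Delta+\sqrt2\epsilon=O(\epsilon)$ over $q\in S\setminus\{p\}$. Using (6) on $S$ and Lemma 2(a), (c) outside $S$, we obtain

$$\|\beta_p\|\le O(\epsilon)\|\alpha\|_\infty+\sqrt L\,H(\alpha)=O(\epsilon)N(\alpha).$$

Next take any unit vector $y$ and any set $S$ with $|S|\le k$. Cauchy–Schwarz, first in $p$ and then in $q$, gives

$$\sum_{p\in S}|\langle\beta_p,y\rangle|\le\sqrt2\,\|\alpha\|_\infty\sum_q|\langle\bar v_q,y\rangle|\Big(\sum_{p\in S\setminus\{q\}}(\bar G_{pq}^w)^2\Big)^{1/2}\le\sqrt{2Lk}\,\|\alpha\|_\infty .$$

Thus $LH(\beta)\le\sqrt2\,\epsilon\|\alpha\|_\infty$, which proves the claim.

**Step 2: Initial tensor.** Let $\mathbf u=(u_p)_p$ and $Q_0=Z(\mathbf u)$. Then $N(\mathbf u)=1$, and the residuals of $Q_0$ are the negatives of its errors as a corrector. In modes 2 and 3 they have $N$-norm $O(\epsilon)$ by Step 1.

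In mode 1 the residual is $-E\mathbf u$. By (13) and its analog for $v$, the off-diagonal entries of $E$ are $O(\epsilon^2)$. Therefore

$$\|(E\mathbf u)_p\|^2\le\sum_qE_{pq}^2+\Delta\Big(\sum_q|E_{pq}|\Big)^2=O(\epsilon^2).$$

Together with (9) and (10), this gives $N(E\mathbf u)=O(\epsilon)$.

For $x=u\otimes v\otimes w$, let $S$ be the head of $\mathbf u$ at $u$. The terms of $\langle Q_0,x\rangle$ outside $S$ contribute at most $LH(\mathbf u)=O(\epsilon^2)$. Within $S$, replacing $\bar v_p$ by $v_p$ and then $\bar w_p$ by $w_p$ costs at most $2\epsilon$ each time, by Cauchy–Schwarz and (6) on the other two factors. Hence (7) gives

$$|\langle Q_0,x\rangle|\le M(x)^{1/3}+O(\epsilon).$$

**Step 3: Iteration.** By (9), the families in (8) satisfy $N(\alpha^j)\le(1+O(\epsilon^2))N(\rho^j)$. By Step 1, a correction step multiplies $\max_jN(\rho^j)$ by at most $\Gamma+C_1\epsilon$, for an absolute constant $C_1$. When $C_0>C_1$, (11) shows that the iterates starting at $Q_0$ converge to a tensor $Q$ satisfying (4), with

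$$\|Q-Q_0\|_\sigma\le\frac{O(\epsilon)}{1-\Gamma-C_1\epsilon}\le\frac{O(1)}{C_0-C_1}.$$

The hypothesis also forces $\epsilon\le1/C_0$. For large $C_0$, both (5) and $\Delta\le\eta^3$ hold, and Proposition 1 applies. ∎

### C. Tensors of Any Order: Proof of Theorem 2

We use $\Delta$ only as an upper bound on inner products, so we may enlarge it until $r\Delta^{d-1}=\theta$, where $\theta=c_d$ is to be chosen. In this subsection, $o(1)$ denotes a quantity that tends to zero with $\theta$ for fixed $d$, uniformly in all other data. For example, $\Delta\le\theta^{1/(d-1)}=o(1)$.

Put $m=\lfloor d/2\rfloor$, $a=d-1-m\ge1$ and $h=\Delta^{m-a}$. Thus $h=1$ for odd $d$, $h=\Delta$ for even $d$, and

$$r\Delta^{2m}=\theta h,\qquad r\Delta^{2a}=\theta/h.$$

For a set $B$ of $m$ modes, let $f_p^B$ be the vectors $x_p^B$ clipped at level $1$. By Lemma 2,

$$\|f_p^B-x_p^B\|^2\le\theta h,\qquad\sum_q\big(\langle f_q^B,x_p^B\rangle-\delta_{pq}\big)^2\le2\theta h. \tag{14}$$

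We now take $k=\lceil1/h\rceil$ and measure families by

$$N(\alpha)=\max_{|S|\le k}\Big(\sum_{p\in S}\|\alpha_p\|^2\Big)^{1/2}.$$

Note that $kh\le2$ and $(k-1)\Delta\le1$.

**Step 1: Correctors.** We show that every family $\alpha$ has, in every mode $j$, a corrector with $\|Z\|_\sigma\le N(\alpha)$ whose errors have $N$-norm $o(1)N(\alpha)$. By scaling, assume $N(\alpha)=1$. Partitioning $[r]$ into sets of size at most $k$ gives

$$\Delta^{2a}\sum_q\|\alpha_q\|^2\le\Delta^{2a}(1+rh)=\Delta^{2a}+\theta=:\gamma=o(1). \tag{15}$$

Partition the modes other than $j$ into sets $A$ and $B$ of sizes $a$ and $m$, and put $J=\{j\}\cup A$. Clip the vectors $g_q=\alpha_q\otimes x_q^A$ at level $1$. By (15) and Lemma 2(b), $\|\bar g_p-g_p\|\le\sqrt\gamma\,\|\alpha_p\|$. Define

$$Z=\sum_q\bar g_q\otimes f_q^B .$$

Lemma 2(a) gives $\|Z\|_\sigma\le1$. We must compare $Z$ with $\xi_p=g_p\otimes x_p^B$.

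For $i\in J$, contract first with $x_p^B$. By (14) and Lemma 2(a),

$$\|D_p^i(Z-\xi_p)\|\le\Big\|\sum_q\langle f_q^B,x_p^B\rangle\bar g_q-g_p\Big\|\le\sqrt{2\theta h}+\sqrt\gamma\,\|\alpha_p\|.$$

This error has $N$-norm at most $2\sqrt\theta+\sqrt\gamma$.

For $i\in B$, fix $p$ and put $t_q=\langle g_q,x_p^J\rangle$, $\bar t_q=\langle\bar g_q,x_p^J\rangle$ and $\tau_p^2=\sum_{q\ne p}t_q^2$. Let $e_p$ be the $p$th coordinate vector of $\mathbb R^r$. Contracting first with $x_p^J$ gives

$$\|D_p^i(Z-\xi_p)\|\le\Big\|\sum_q\bar t_qf_q^B-t_px_p^B\Big\|\le\|\bar t-t_pe_p\|+\sqrt{\theta h}\,\|\alpha_p\|.$$

Lemma 2(a) gives $\|\bar t\|\le\|t\|$, so

$$\|\bar t-t_pe_p\|^2\le\tau_p^2+2t_p(t_p-\bar t_p)\le\tau_p^2+2\sqrt\gamma\,\|\alpha_p\|^2 .$$

For $|S|\le k$, inequalities (6) and (15) yield

$$\sum_{p\in S}\tau_p^2\le\Delta^{2a}\sum_q\sum_{p\in S}\langle\alpha_q,u_p^j\rangle^2\le2\gamma.$$

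This error therefore has $N$-norm $o(1)$ as well.

**Step 2: Initial tensor.** Call a family $(b_p)$ on a set $B$ of modes *admissible* if, for all $p$ and all $x\in\mathbb K$,

$$\|b_p-x_p^B\|=o(1),\qquad\sum_q\langle b_q,x^B\rangle^2\le2,\qquad\sum_q\big(\langle b_q,x_p^B\rangle-\delta_{pq}\big)^2\le2\theta h.$$

The families $f^B$ are admissible. We construct a second admissible family whose small correlations are negligible in total.

Fix a partition into $J=\{j\}\cup A$ and $B$ as above. Clip the $x_p^A$ at level $L=1+\sqrt\theta/h$, so that $\|\bar x_p^A-x_p^A\|\le\theta^{1/4}$. Set

$$y_p^J=u_p^j\otimes\frac{\bar x_p^A}{\langle\bar x_p^A,x_p^A\rangle}.$$

Then $\|y_p^J-x_p^J\|=o(1)$ and $\langle y_p^J,x_p^J\rangle=1$. By Lemma 2(c) and $\Delta\le h$,

$$\sum_{q\ne p}\langle y_q^J,x_p^J\rangle^2\le(1+o(1))\Delta^2\theta/h\le2\theta h.$$

Let $\ell=\lceil\theta^{1/(2d)}/\Delta\rceil$. Then $\ell\Delta=o(1)$ and $L/\ell\le(\Delta+\sqrt\theta)\theta^{-1/(2d)}=o(1)$. Given $x\in\mathbb K$, let $S$ be any set of at most $2\ell$ indices containing those of the $\min\{\ell,r\}$ largest values $|\langle u_p^j,u^j\rangle|$. Outside $S$, (6) gives $\langle u_p^j,u^j\rangle^2\le2/\ell$. Thus

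$$\sum_{p\notin S}\langle y_p^J,x^J\rangle^2=O(L/\ell)=o(1). \tag{16}$$

The sum over $S$ is at most $1+o(1)$ by (6), so $y^J$ is admissible.

For any admissible family $b$ on $B$, we have

$$\sum_p\langle y_p^J,x^J\rangle\langle b_p,x^B\rangle=\sum_{p\in S}\langle x_p,x\rangle+o(1). \tag{17}$$

Indeed, (16) and Cauchy–Schwarz dispose of the terms outside $S$. Each term inside $S$ is a product of three inner products, on $\{j\}$, $A$ and $B$. Replace $b_p$ by $x_p^B$, and then the rescaled $\bar x_p^A$ by $x_p^A$. Each replacement changes one inner product by $o(1)$. The absolute products of the other two sum to at most $2$, by (6).

Define

$$Q_0=\begin{cases}\displaystyle\sum_py_p^J\otimes f_p^B,&d\text{ odd},\\[2mm]\displaystyle\sum_p\big(y_p^J\otimes f_p^B+f_p^J\otimes y_p^B-y_p^J\otimes y_p^B\big),&d\text{ even}.\end{cases}$$

For even $d$ we have $|J|=|B|=m$, so both constructions are available on both sets of modes. In that case, choose $S$ to contain the largest correlations for both $y^J$ and $y^B$. Then (17), or its mirror image, applies to all three sums. For either parity, (7) gives

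$$|\langle Q_0,x\rangle|\le M(x)^{1/3}+o(1). \tag{18}$$

It remains to bound the residuals. If $b'$ and $b$ are admissible on $J$ and $B$, and $x^B=x_p^B$, then Cauchy–Schwarz gives

$$\sum_q\langle b_q',x^J\rangle\langle b_q,x^B\rangle=\langle b_p',x^J\rangle+O(\sqrt{\theta h}).$$

For odd $d$, it follows that $\langle Q_0,x\rangle=\langle x_p,x\rangle+o(1)$. For even $d$, the two contributions of $y_p^J$ cancel, and (14) gives the sharper estimate

$$\langle Q_0,x\rangle=\langle f_p^J,x^J\rangle+O(\sqrt{\theta h})=\langle x_p,x\rangle+O(\sqrt{\theta h}).$$

The same conclusions hold when $x^J=x_p^J$, by exchanging the roles of $J$ and $B$. They therefore cover every $x$ that differs from $x_p$ in one mode. Since $k=1$ for odd $d$ and $kh\le2$ for even $d$, all residuals of $Q_0$ have $N$-norm $o(1)$.

**Step 3: Iteration.** The families in (8) satisfy $N(\alpha^j)\le N(\rho^j)$. For small $\theta$, Step 1 shows that each correction step at least halves $\nu=\max_jN(\rho^j)$, while adding a tensor of spectral norm at most $d\nu$. The limit $Q$ satisfies (4) and $\|Q-Q_0\|_\sigma=o(1)$. By (18), Proposition 1 applies once $\theta$ is small enough. ∎

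## V. Extremal Examples

In this section we prove Theorem 3. It suffices to construct modes $2,\dots,d$ with $\sum_pu_p^2\otimes\cdots\otimes u_p^d=0$. We then take $u_p^1=u_p^2$, changing the sign of one $u_p^1$ if necessary so that their sum is nonzero.

### A. Conference Matrices

If $r-1$ is a prime congruent to $1$ modulo $4$, Paley's construction [14] gives a symmetric $r\times r$ matrix $P$ with zero diagonal, off-diagonal entries $\pm1$, and $P^2=(r-1)I$. Since $P$ has trace zero, the matrices $I\pm P/\sqrt{r-1}$ have eigenvalues $0$ and $2$, each with multiplicity $r/2$. They are the Gram matrices of two classical equiangular tight frames $(v_p)$ and $(w_p)$ in $\mathbb R^{r/2}$, with $\Delta=1/\sqrt{r-1}$. Their off-diagonal inner products have opposite signs, so

$$\Big\|\sum_pv_p\otimes w_p\Big\|^2=r-\frac{r(r-1)}{r-1}=0.$$

This proves part (a).

### B. Dual BCH Codes

For part (b), we adapt the device used by Alon [15] and by Alon and Kahale [16] to construct pseudorandom graphs without short odd cycles.

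Put $k=d-1$ and fix $\ell=2^e-1\ge2k$. Let $\mathbb F$ be the field with $\omega=2^{es}$ elements, where $s\ge1$, and let $\psi(t)=(-1)^{\operatorname{Tr}t}$. Weil's bound [17, Theorem 5.38] states that $|\sum_{t\in\mathbb F}\psi(g(t))|\le(\deg g-1)\sqrt\omega$ for every polynomial $g$ over $\mathbb F$ of odd degree.

Since $\ell$ divides $\omega-1$, we can choose distinct cosets $X_1,\dots,X_{2k}$ of the subgroup of $\ell$th powers in $\mathbb F^\times$. Index the terms by $p\in\mathbb F^k$, so that $r=\omega^k$. Define

$$g_p(t)=\sum_{i=1}^kp_it^{2i-1},\qquad b_p^l=|X_l|^{-1/2}\big(\psi(g_p(t))\big)_{t\in X_l}.$$

For $p\ne q$ and $c\in X_l$, the polynomial $g_{p+q}(ct^\ell)$ has odd degree less than $2k\ell$. Therefore

$$|\langle b_p^l,b_q^l\rangle|=\frac1{\omega-1}\Big|\sum_{t\ne0}\psi\big(g_{p+q}(ct^\ell)\big)\Big|\le\frac{4k\ell}{\sqrt\omega}.$$

Set $u_p^{j+1}=b_p^{2j-1}\otimes b_p^{2j}$ for $j\in[k]$. These are unit vectors in dimension $n=((\omega-1)/\ell)^2$, and $\Delta\le16k^2\ell^2/\omega$. The parameters are as claimed.

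The entry of $\sum_pu_p^2\otimes\cdots\otimes u_p^d$ at $(t_1,\dots,t_{2k})\in X_1\times\cdots\times X_{2k}$ is proportional to

$$\sum_{p\in\mathbb F^k}\psi\Big(\sum_{i=1}^kp_i\pi_{2i-1}\Big),\qquad\pi_\nu=\sum_{l=1}^{2k}t_l^\nu .$$

It vanishes unless $\pi_1=\pi_3=\dots=\pi_{2k-1}=0$. Since $\pi_{2\nu}=\pi_\nu^2$, that would force $\pi_1=\pi_2=\dots=\pi_{2k}=0$. This is impossible: the $t_l$ are distinct and nonzero, so the Vandermonde matrix $(t_l^\nu)_{\nu,l\in[2k]}$ is invertible. Every entry thus vanishes, which proves part (b). ∎

## VI. Conclusions

Pairwise separation alone guarantees that nuclear norm minimization recovers a tensor decomposition, up to incoherence $(1+o(1))/\sqrt r$ in order three and $\Theta_d(r^{-1/(d-1)})$ in order $d$. The certificates are built from clipped factors and require no spectral assumptions. The matching examples apply to every recovery method. The results concern the exactness of (2) and make no claim about its running time. Two questions remain open: the leading constant for $d\ge4$, and whether a fixed level of the sum-of-squares hierarchy reaches the same resolution limit.
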